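# On the Minimal Form of the Microscopic Spectra of the Massive Dirac Operator for the Chiral Symplectic Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the microscopic scalar kernel of the chiral Gaussian Symplectic Ensemble can be simplified, for $N_f\ge1$ flavors with distinct positive masses and any integer topological charge. Abild-Pedersen and Vernizzi wrote it as a unitary kernel plus $N_f+1$ corrections containing unevaluated double integrals. We replace these by single integrals over finite intervals, and then prove three lower bounds. First, no choice of the unitary kernel leads to fewer than $N_f+1$ corrections. Second, as a function of one mass at any fixed positive eigenvalue, the spectral density satisfies an algebraic differential equation of order $(N_f+1)(N_f+2)/2$ and none of lower order. Building it from quadratures and linear differential equations in that mass requires order exactly $\min(2^{N_f},2N_f+1)$. Third, for $N_f\ge2$ the density is not an algebraic expression in analytic functions each of which omits a mass. Thus the Pfaffian formulas with two-mass entries, known for $\beta=1$ and for pairwise degenerate masses at $\beta=4$, have no analogue for three or more distinct masses at $\beta=4$.

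## 1 Introduction

Chiral Random Matrix Theory describes the smallest eigenvalues of the QCD Dirac operator [1]. Fermions in the adjoint representation lead to the chiral Symplectic Ensemble ($\chi$SE), with Dyson index $\beta=4$. The predictions of the theory are its spectral correlators in the double microscopic limit, where both the eigenvalues and the quark masses are of the order of the level spacing.

For massless quarks the $\chi$SE is well understood [2]. Its scalar kernel is a unitary kernel plus one correction [3], and it is universal at the hard edge [4]. With masses, Akemann and Kanzieper solved the fourfold degenerate case [5]. Nagao and Nishigaki solved the pairwise degenerate case, and also the case of arbitrary masses at $\beta=1$ [6]. Their correlators are ratios of Pfaffians in which each entry depends on at most two masses. Later applications to lattice data retain the pairwise degeneracy [7].

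For $N_f$ distinct masses at $\beta=4$ less is known. The correlators can be obtained from multivariate series of Jack polynomials [8]. Abild-Pedersen and Vernizzi [9] used the method of Widom [10] to write the scalar kernel as a unitary kernel plus $N_f+1$ corrections. These contain integrals $\varepsilon\psi_j$ and double integrals $B_{ij}$ which depend on all the masses at once. The integrals were left unevaluated, and their exchange with the large-$N$ limit was assumed.

It is natural to ask whether a better unitary kernel would need fewer corrections, and whether the integrals can be evaluated. One may also ask whether a formula like that of [6] has simply been missed. We answer these questions for the Gaussian ensemble with distinct positive masses and integer topological charge.

- **The formula.** The microscopic kernel exists and is given by single integrals of Bessel functions over finite intervals (Theorem 1).
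- **The corrections.** If the kernel is an integrable kernel with $p$ terms in its numerator plus $r$ corrections, then $p\ge2$ and $p+r\ge N_f+3$. This is sharp (Theorem 2). Unitary kernels have $p=2$, so the number $N_f+1$ in [9] is optimal.
- **The special functions.** As a function of one mass, the spectral density has exact differential order $(N_f+1)(N_f+2)/2$. Constructing it from linear equations requires order $\min(2^{N_f},2N_f+1)$ (Theorem 3). For $N_f\ge2$ it is therefore not expressible by Bessel or Gauss hypergeometric functions and quadratures in that mass.
- **The number of masses.** For $N_f\ge2$ and almost all values of the other masses, the last bound persists when arbitrary analytic functions of fewer than $N_f$ masses are available. In particular the density is not an algebraic expression in such functions (Theorem 4).

We know of no earlier lower bound of these kinds for the $\chi$SE. Several of our tools come from earlier work. The commutator of the derivative with the unitary kernel is Widom's [10]. Little [11] characterized derivatives of weighted polynomials by vanishing contour integrals, and obtained integrable forms of the $\beta=4$ kernel for polynomial potentials. We use the same idea in Section 4. Our notion of solvability follows Singer and Nguyen–van der Put [12]. The differential system of Section 6 is a middle convolution of Bessel's equation, and our treatment of its Galois group follows methods of Katz [13].

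Sections 2 and 3 define the model and the space of Bessel functions that we need. Section 4 derives the microscopic kernel, and Section 5 counts its corrections. Section 6 studies the dependence on one mass. Sections 7 and 8 prove the bounds on the density. The computation of one Galois group is deferred to the Appendix. We do not address universality, and we do not use the limit formula of [9].

## 2 The chiral symplectic ensemble

Throughout, $n=N_f\ge1$, the topological charge $\nu\ge0$ is an integer, and the masses are distinct and positive. The squared Dirac eigenvalues $\lambda_1,\dots,\lambda_N>0$ have joint density proportional to

$$\prod_{i<j}(\lambda_i-\lambda_j)^4\prod_i\lambda_i^{2\nu+1}e^{-2N\lambda_i}\prod_{f=1}^n(\lambda_i+m_f^2).$$

Put $M=2N$, $t=M^2\lambda$, $\mu_f=Mm_f$ and $a_f=\mu_f^2$. The $a_f$ stay fixed as $N\to\infty$. The weight becomes $t^{2\nu}Q(t)e^{-t/M}$, where

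$$P(t)=\prod_{f=1}^n(t+a_f),\qquad Q(t)=tP(t). \tag{2.1}$$

Let $\mathcal L_d$ be the space of functions $t^\nu e^{-t/2M}p(t)$ with $p$ a polynomial of degree less than $d$. Take a basis $e_1,\dots,e_M$ of $\sqrt Q\,\mathcal L_M$. The matrix $\mathsf m_{ij}=\int_0^\infty e_ie_j'\,dt$ is antisymmetric and invertible. The scalar kernel

$$S_N(s,t)=\sum_{i,j}e_i'(s)\,(\mathsf m^{-1})_{ij}\,e_j(t) \tag{2.2}$$

determines all correlation functions, and the eigenvalue density is $\frac12S_N(t,t)$ [10, 14]. With $S=\lim S_N$, the microscopic density of Dirac eigenvalues $\zeta=\sqrt t>0$ is

$$\rho(\zeta)=\zeta\,S(\zeta^2,\zeta^2). \tag{2.3}$$

## 3 The space $\mathcal M$

For $j\ge0$ define the entire functions

$$\phi_j(t)=t^{j/2}J_{2\nu+j}(2\sqrt t)=(-1)^j\sum_{m\ge0}\frac{m(m-1)\cdots(m-j+1)}{m!\,(m+2\nu)!}(-1)^mt^{m+\nu}. \tag{3.1}$$

With $\theta=t\,d/dt$, the Bessel recurrences read

$$\theta\phi_j=(\nu+j)\phi_j-\phi_{j+1},\qquad t\phi_j=(2\nu+j+1)\phi_{j+1}-\phi_{j+2}. \tag{3.2}$$

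Put $u=\phi_0$ and $v=\theta u$, so that $\theta v=(\nu^2-t)u$. Since $u$ has infinitely many simple zeros, $u$ and $v$ are linearly independent over $\mathbb C(t)$. By eq. (3.2), the $\phi_j$ form a basis of

$$\mathcal M=\mathbb C[t]\,u\oplus\mathbb C[t]\,v .$$

We give $\phi_j$ degree $j$. Multiplication by $t$ raises the degree by 2, and $\theta$ raises it by 1. The operator

$$\mathsf Df=Qf'+\tfrac12Q'f=\sqrt Q\,(\sqrt Qf)' \tag{3.3}$$

sends $\phi_j$ to $\pm\phi_{j+2n+1}$ plus terms of lower degree.

The Bessel kernel is

$$K(s,t)=\frac{W(s,t)}{s-t},\qquad W(s,t)=u(s)v(t)-v(s)u(t).$$

The analogue of Widom's commutator is $\Omega=(\mathsf D_s+\mathsf D_t)K$. Direct differentiation gives

$$\begin{aligned}\Omega={}&\frac{P(s)-P(t)}{s-t}\,v(s)v(t)+\frac{(s-\nu^2)P(s)-(t-\nu^2)P(t)}{s-t}\,u(s)u(t)\\&+\left[\frac{Q'(s)+Q'(t)}{2(s-t)}-\frac{Q(s)-Q(t)}{(s-t)^2}\right]W(s,t).\end{aligned}$$

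The bracket is a polynomial of degree at most $n-1$. Reading off the terms of highest degree, we find

$$\Omega=\sum_{j+l\le2n}A_{jl}\,\phi_j(s)\phi_l(t),\qquad A_{jl}=A_{lj},\qquad A_{j,2n-j}=(-1)^{n+j}. \tag{3.4}$$

The $A_{jl}$ are polynomials in the $a_f$. We set $A_{jl}=0$ for $j+l>2n$. The matrix $(A_{jl})_{0\le j,l\le 2n}$ is then antitriangular and invertible.

Let $I_1,\dots,I_n$ be the bounded intervals between consecutive zeros of $Q$. Define the periods

$$\gamma_i(f)=\int_{I_i}\frac{f(t)\,dt}{\sqrt{|Q(t)|}}. \tag{3.5}$$

By eq. (3.3), $\gamma_i(\mathsf Df)=0$ for every entire $f$.

**Lemma 1.** *The matrix $\Pi=(\gamma_i(\phi_j))$, with $1\le i\le n$ and $0\le j<n$, is invertible.*

*Proof.* By eq. (3.1), a non-zero real combination of $\phi_0,\dots,\phi_{n-1}$ at $t=-y$ has the form $\sum_m p(m)\,y^{m+\nu}/(m!\,(m+2\nu)!)$, with $p$ a non-zero polynomial of degree less than $n$. By Descartes' rule of signs it has at most $n-1$ zeros with $y>0$. If all its periods vanished, it would have a zero inside each $I_i$. ∎

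## 4 The microscopic limit

**Theorem 1.** *There is a unique antisymmetric matrix $(B_{jl})_{0\le j,l\le n}$ such that all periods $\gamma_i(\xi_j)$ of the functions*

$$\xi_j=\tfrac12A_{jj}\phi_j+\sum_{l>j}A_{jl}\phi_l+\sum_{l=0}^nB_{jl}\phi_l,\qquad 0\le j\le n, \tag{4.1}$$

*vanish. Locally uniformly for $s,t>0$, the kernel $S_N$ converges to*

$$S(s,t)=\sqrt{\frac{Q(t)}{Q(s)}}\Big[K(s,t)-\sum_{j=0}^n\phi_j(s)\eta_j(t)\Big],\qquad \eta_j(t)=\frac1{\sqrt{Q(t)}}\int_0^t\frac{\xi_j(y)\,dy}{\sqrt{Q(y)}}. \tag{4.2}$$

*Proof.* Write $\sum e_i(s)(\mathsf m^{-1})_{ij}e_j(t)=\sqrt{Q(s)Q(t)}\,\kappa_N(s,t)$. Then $\kappa_N\in\mathcal L_M\otimes\mathcal L_M$ is antisymmetric, and $S_N=\sqrt{Q(t)/Q(s)}\;\mathsf D_s\kappa_N$. Eq. (2.2) gives

$$\int_0^\infty f(s)\,\mathsf D_s\kappa_N(s,t)\,ds=f(t)\qquad(f\in\mathcal L_M).$$

Moreover $\mathsf D\mathcal L_M\subset\mathcal L_{M+n+1}$. The orthogonal complement of $\mathcal L_M$ in $\mathcal L_{M+n+1}$ has the basis

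$$\phi_{j,N}(t)=t^{\nu+j}M^{-2\nu-j}L_M^{(2\nu+j)}(t/M)\,e^{-t/2M},\qquad 0\le j\le n .$$

Let $K_M$ be the Laguerre kernel that projects orthogonally onto $\mathcal L_M$. It follows that

$$\mathsf D_s\kappa_N(s,t)=K_M(s,t)-\sum_{j=0}^n\phi_{j,N}(s)\,\eta_{j,N}(t) \tag{4.3}$$

for some entire functions $\eta_{j,N}$. The Mehler–Heine and Christoffel–Darboux formulas [15] give $\phi_{j,N}\to\phi_j$ and $K_M\to K$, locally uniformly for complex arguments.

Apply to eq. (4.3), in the variable $s$, the $n$ functionals $\gamma_i$ and the functional $f\mapsto\int_0^tf\,ds/\sqrt Q$. All of them annihilate the left side, the last because $\kappa_N(t,t)=0$. We obtain $n+1$ linear equations for the $n+1$ numbers $\eta_{j,N}(t)$.

By Lemma 1, the combinations of $\phi_0,\dots,\phi_n$ with vanishing periods are the multiples of one function $\xi\ne0$. The determinant of our equations tends to a non-zero multiple of $\int_0^t\xi\,ds/\sqrt Q$, whose zeros are isolated. So the $\eta_{j,N}$ converge locally uniformly outside a discrete set. By the maximum principle they converge everywhere to entire functions $\eta_j$.

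Put $\xi_j=\mathsf D\eta_j$. Then $\gamma_i(\xi_j)=0$, and eq. (4.2) holds. The antisymmetry of $\mathsf D_s\mathsf D_t\kappa_N$ becomes, in the limit,

$$\Omega=\sum_{j=0}^n(\phi_j\otimes\xi_j+\xi_j\otimes\phi_j). \tag{4.4}$$

By eq. (3.4), the functions (4.1) with $B=0$ solve this equation. Since the $\phi_j$ are linearly independent, any other solution differs from them by $\sum_{l\le n}B_{jl}\phi_l$ with $B$ antisymmetric. This proves eq. (4.1).

Finally, suppose two matrices $B$ give vanishing periods. Every row of their difference is a multiple of the coefficient vector of $\xi$. An antisymmetric matrix of rank at most one is zero. ∎

To compute $B$, one first solves $\gamma_i(\xi_n)=0$ for its last row and then $\gamma_i(\xi_j)=0$ for the other rows. Each step only requires $\Pi^{-1}$. Thus $B$ is rational in the $a_f$ and the periods $\gamma_i(\phi_j)$, $j\le2n$. Note also that $\xi_j$ has degree exactly $2n-j$.

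For example, when $n=1$ and $\nu=0$,

$$\xi_0=(t+\tfrac12\mu^2)\phi_0+B_{01}\phi_1,\qquad \xi_1=\tfrac12\phi_1-B_{01}\phi_0,\qquad B_{01}=-\frac{\mu I_1(\mu)}{2I_0(\mu)},$$

where $I_0,I_1$ denote modified Bessel functions. This gives $\rho(\zeta)\sim\zeta^3I_2(\mu)/(3I_0(\mu))$ as $\zeta\to0$.

## 5 The number of corrections

**Lemma 2.** *The $n+3$ functions $u,v,\eta_0,\dots,\eta_n$ are linearly independent over $\mathbb C(t)$.*

*Proof.* Let $\mathcal B=\mathbb C(t)u\oplus\mathbb C(t)v$. Suppose that $\eta=\sum c_j(t)\eta_j\in\mathcal B$, with as few non-zero $c_j$ as possible and one of them equal to 1. Applying $\mathsf D$ gives the shorter relation $\sum c_j'\eta_j\in\mathcal B$. Hence all $c_j$ are constant, and $\mathsf D\eta=\sum c_j\xi_j$ is a non-zero element of $\mathcal M$ of degree at most $2n$.

On the coefficient vector $c$ of $\eta$ in the basis $(u,v)$, the operator $\mathsf D$ acts as

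$$c\mapsto Qc'+\tfrac12Q'c+P\,\Theta c,\qquad\Theta=\begin{pmatrix}0&\nu^2-t\\1&0\end{pmatrix}.$$

Suppose that $c$ has a pole of order $m\ge1$. Away from the zeros of $Q$, this map raises the order of the pole. At $-a_f$ it multiplies the leading coefficient by $(\frac12-m)Q'(-a_f)\ne0$. At $0$ it multiplies it by $P(0)(\frac12-m+\Theta(0))$, which is invertible because $\Theta(0)$ has the integer eigenvalues $\pm\nu$.

So $c$ has no poles, and $\eta\in\mathcal M$. Then $\mathsf D\eta$ has degree at least $2n+1$, a contradiction. ∎

**Theorem 2.** *Let $I,I'$ be disjoint open intervals in $(0,\infty)$. Suppose that on $I\times I'$*

$$S(s,t)=\frac{\sum_{i=1}^pf_i(s)g_i(t)}{s-t}+\sum_{i=1}^r\tilde f_i(s)\tilde g_i(t), \tag{5.1}$$

*with arbitrary complex-valued functions. Then $p\ge2$ and $p+r\ge n+3$. Conversely, a representation exists for all $p\ge2$ and $r\ge0$ with $p+r\ge n+3$.*

*Proof.* Absorb the factor $\sqrt{Q(t)/Q(s)}$ into the functions. Let $\mathcal F$ and $\mathcal F'$ be the spaces of functions on $I$ and $I'$, modulo functions of finite support. They are vector spaces over $\mathbb C(s)$ and $\mathbb C(t)$. In $\mathcal F\otimes_{\mathbb C}\mathcal F'$ we have

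$$W-\sum_i f_i\otimes g_i=(s-t)X,\qquad X=\sum_j\phi_j\otimes\eta_j+\sum_i\tilde f_i\otimes\tilde g_i .$$

Let $\mathcal U$ be the $\mathbb C(t)$-span of the $g_i$. Pass to the tensor product over the field of rational functions, in which $s=t$. There $u\otimes v-v\otimes u=\sum f_i\otimes g_i$. Since $u,v$ are independent over that field, both lie in $\mathcal U$. In particular $p\ge2$.

It follows that $(s-t)X=0$ in $\mathcal F\otimes_{\mathbb C}(\mathcal F'/\mathcal U)$. This is a free module over the integral domain $\mathbb C(s)\otimes\mathbb C(t)$, so $X$ vanishes there. The $\phi_j$ are independent over $\mathbb C$, so every $\eta_j$ lies in $\mathcal U+\operatorname{span}(\tilde g_i)$. Lemma 2 now gives $n+3\le p+r$.

For the converse we may assume $p\le n+3$. Move the terms $j<p-2$ of eq. (4.2) into the first kernel. By eq. (3.2), its numerator involves only $\phi_0(s),\dots,\phi_{p-1}(s)$, and $n+3-p$ corrections remain. ∎

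The case $p=2$ covers the Christoffel–Darboux kernel of every weight and their microscopic limits of the same form. It also covers conjugation by any factor $g(s)/g(t)$. The case $r=0$ shows that an integrable representation of $S$ itself needs $N_f+3$ terms.

## 6 The dependence on one mass

Fix $\mathbf a=(a_2,\dots,a_n)$. Let $x=a_1$ vary in a small complex disc around a positive point distinct from $a_2,\dots,a_n$. Write

$$Q=(t+x)R(t),\qquad R(t)=t\prod_{f\ge2}(t+a_f),\qquad\Sigma=\{0,a_2,\dots,a_n\}.$$

The differential fields below consist of meromorphic functions on this disc, which we shrink when necessary. Their field of constants is therefore $\mathbb C$.

We use standard Picard–Vessiot theory [16]. If $E/k$ is a Picard–Vessiot extension with group $\mathcal G$, intermediate differential fields correspond to closed subgroups $\Gamma$. The fixed field of $\Gamma$ has transcendence degree $\dim\mathcal G-\dim\Gamma$. For a differential field $F\supset k$ one has $\operatorname{Gal}(EF/F)=\operatorname{Gal}(E/E\cap F)$.

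**The differential system.** Let $\widetilde{\mathcal M}$ be $\mathbb C(x)\otimes\mathcal M$ with $t+x$ inverted, and put $H=\widetilde{\mathcal M}/\mathsf D\widetilde{\mathcal M}$. The operator $\mathsf D$ multiplies the leading coefficient of a pole of order $m$ at $t=-x$ by $(\frac12-m)R(-x)\ne0$. So poles can be removed modulo $\mathsf D\widetilde{\mathcal M}$, and $H$ has the basis $\phi_0,\dots,\phi_{2n}$ over $\mathbb C(x)$.

Define $\nabla$ by $\partial_x(f/\sqrt Q)=(\nabla f)/\sqrt Q$. Then

$$\nabla f=\partial_xf-\frac f{2(t+x)},\qquad \nabla\mathsf Df=\mathsf D\Big(\partial_xf+\frac f{2(t+x)}\Big), \tag{6.1}$$

so $\nabla$ acts on $H$. For $f\in\mathcal M$, subtracting $R(-x)^{-1}\mathsf D(f/(t+x))$ gives the following identity in $H$:

$$\nabla f=-\frac1{R(-x)}\Big[Rf'+\tfrac12R'f-\frac{R(t)-R(-x)}{2(t+x)}\,f\Big]. \tag{6.2}$$

A *solution* is a $\mathbb C(x)$-linear map $\ell$ from $H$ to meromorphic functions such that $\ell(\nabla f)=\partial_x\ell(f)$. Equivalently, the vector $(\ell(\phi_j))_{j\le2n}$ satisfies a linear system $Y'=\mathsf L(x)Y$. By eq. (6.2), the finite singularities of $\mathsf L$ are at most simple poles in $\Sigma$.

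The solutions form a complex vector space $V$ of dimension $2n+1$. Each $\gamma_i$ belongs to $V$, being a constant multiple of the integral of $f\,dt/\sqrt Q$ over a loop around $I_i$.

Let $\nabla$ act on both variables of $\Omega$. Since $K$ does not depend on $x$, eq. (6.1) gives

$$\nabla\Omega=\tfrac12(\mathsf D_t-\mathsf D_s)\frac{W(s,t)}{(s+x)(t+x)},$$

which vanishes in $H\otimes H$. Hence $\langle\ell,\ell'\rangle=(\ell\otimes\ell')(\Omega)$ is constant in $x$. By eq. (3.4), it is a non-degenerate symmetric form on $V$, invariant under the Galois group.

We shall repeatedly use the following observation.

**Lemma 3.** *Let $U$ solve $\theta^2U=(\nu^2-t)U$. Consider $\int^{-x}U\,dt/\sqrt Q$ along a fixed bounded arc ending at $-b$, followed by the segment from $-b$ to $-x$, where $b>\max\Sigma$. If $U$ does not decay as $t\to-\infty$ along the segment's ray, the integral grows faster than any power as $x\to+\infty$.*

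*Proof.* On the ray, $U$ is a non-zero multiple of $I_{2\nu}(2\sqrt{-t})$ plus a decaying solution. The first part gives an exponentially large integrand of constant phase. The second part and the arc give bounded contributions. ∎

The Appendix proves the next statement.

**Proposition 1.** *The Galois group $G$ of the system over $\mathbb C(x)$ is $SO(V)$. Its local monodromy at each of $a_2,\dots,a_n$ is non-trivial.*

**The incomplete integrals.** Fix $t_0=\zeta^2>0$ and put

$$k=\mathbb C(\sqrt{x+t_0}),\qquad \mathcal I(f)=\int_0^{t_0}\frac{f\,dt}{\sqrt Q}.$$

Since $\mathcal I(\mathsf Df)=\sqrt{Q(t_0)}\,f(t_0)$, the vector $\mathcal I=(\mathcal I(\phi_j))_{j\le2n}$ satisfies $Y'=\mathsf LY+\mathsf b$ with $\mathsf b\in k^{2n+1}$. Let $k(V)$ be the field generated over $k$ by the entries of all solutions, and put $E=k(V)(\mathcal I)$. This is a Picard–Vessiot extension of $k$.

**Proposition 2.** *The group $\mathcal G=\operatorname{Gal}(E/k)$ is $V\rtimes SO(V)$.*

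*Proof.* The group acts faithfully by affine maps on $\mathcal I+V$. Its linear part is all of $SO(V)$, because $G$ is connected and $k/\mathbb C(x)$ is algebraic. Its translations form an $SO(V)$-stable subspace, which is $0$ or $V$.

Suppose it is $0$. Then $\mathcal G$ is reductive and fixes a point of $\mathcal I+V$. So $\mathcal I-\ell$ has entries in $k$ for some $\ell\in V$. Continue through the lower half-plane to a neighbourhood of $x=-t_0$, and write

$$\mathcal I(u)=\int_0^{-x}\frac{u\,dt}{\sqrt Q}+\int_{-x}^{t_0}\frac{u\,dt}{\sqrt Q}.$$

The first integral and $\ell(u)$ are holomorphic at $-t_0$. The second integral is $\sqrt{x+t_0}$ times a holomorphic function. It is therefore the part of an element of $k$ that is odd in $\sqrt{x+t_0}$, and so it is algebraic. This contradicts Lemma 3. ∎

The only closed normal subgroups of $\mathcal G$ are $1$, $V$ and $\mathcal G$. Indeed, a normal subgroup either contains $V$ or centralizes it, the centralizer of $V$ is $V$, and $SO(2n+1)$ is simple. In particular, $\mathcal G$ equals its commutator subgroup, and every non-trivial quotient of $\mathcal G$ maps onto $SO(V)$.

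## 7 The spectral density

Call a function *$r$-solvable over a differential field $F$* if it can be reached from $F$ in finitely many steps of the following kinds, with coefficients in the field already constructed:

- adjoining an algebraic function;
- adjoining a primitive with respect to $x$;
- adjoining solutions, with their derivatives, of a homogeneous linear differential equation of order at most $r$.

The 2-solvable functions over $\mathbb C(x)$ include everything composed from elementary, Bessel, Airy and Gauss hypergeometric functions and quadratures. Put

$$d_n=\min(2^n,2n+1).$$

This is the least dimension of a non-trivial representation of $\mathfrak{so}(2n+1)$.

**Theorem 3.** *Fix any $\zeta>0$ and any distinct positive $a_2,\dots,a_n$, and regard $\rho$ as a function of $x=\mu_1^2$.*

*(i) The least order of a non-trivial equation $\Phi(x,\rho,\rho',\dots)=0$, with $\Phi$ a polynomial, is $(n+1)(n+2)/2$.*

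*(ii) The function $\rho$ is $r$-solvable over $\mathbb C(x)$ if and only if $r\ge d_n$.*

*Proof of (i).* Extend the solutions and $\mathcal I$ linearly over $E$ to the span of $\phi_0,\dots,\phi_{2n}$. Theorem 1 gives

$$\rho=\zeta\Big[K(t_0,t_0)-\frac{\mathcal I(\chi)}{\sqrt{Q(t_0)}}\Big]\in E,\qquad \chi=\sum_{j=0}^n\phi_j(t_0)\,\xi_j. \tag{7.1}$$

The required order is the transcendence degree of the differential field generated by $\rho$ over $k$. It equals $\dim\mathcal G-\dim\Gamma$, where $\Gamma$ is the stabilizer of $\rho$.

Let $\Lambda\subset V$ be the span of the $\gamma_i$. It has dimension $n$ by Lemma 1. It is isotropic by eq. (4.4), since $\gamma_i(\xi_j)=0$. Let $\mathcal P\subset\mathcal G$ consist of the elements that fix $\mathcal I$ and preserve $\Lambda$. This is a parabolic subgroup of $SO(V)$ of codimension $n(n+1)/2$. By the uniqueness in Theorem 1, it fixes $B$. Hence $\mathcal P\subset\Gamma$.

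Translation by $\ell\in V$ fixes $B$ and changes $\rho$ by a non-zero multiple of $\ell(\chi)$. So $\Gamma\cap V=\{\ell:\ell(\chi)=0\}$. This subspace contains $\Lambda$ and is stable under $\mathcal P$, so it is $\Lambda$, $\Lambda^\perp$ or $V$. We exclude the last two possibilities.

Take $\ell\in\Lambda^\perp\setminus\Lambda$ and put $y_j=\ell(\xi_j)$. The $y_j$ are not all zero. Otherwise the $n+1$ independent functionals $\gamma_1,\dots,\gamma_n,\ell$ would annihilate the $n+1$ independent vectors $\xi_j$ in a space of dimension $2n+1$. By eq. (4.4),

$$0=\langle\gamma_i,\ell\rangle=\sum_{j=0}^n\gamma_i(\phi_j)\,y_j .$$

If also $\ell(\chi)=\sum_j\phi_j(t_0)y_j=0$, then

$$\det\begin{pmatrix}\phi_0(t_0)&\cdots&\phi_n(t_0)\\ \gamma_1(\phi_0)&\cdots&\gamma_1(\phi_n)\\ \vdots&&\vdots\\ \gamma_n(\phi_0)&\cdots&\gamma_n(\phi_n)\end{pmatrix}=0 .$$

This determinant is the value of $\gamma_1\wedge\dots\wedge\gamma_n$ on an element $\omega\in\bigwedge^nH$. We have $\omega\ne0$, since $\phi_0$ and $\phi_1$ have no common positive zero. The elements of $\bigwedge^nV$ that annihilate $\omega$ form a proper $G$-stable subspace. That subspace is zero, because $\bigwedge^nV$ is irreducible under $SO(2n+1)$. This is a contradiction.

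Thus $\Gamma\cap V=\Lambda$. As $\Gamma$ normalizes $\Gamma\cap V$, we get $\Gamma=\Lambda\rtimes\mathcal P$. Its codimension is $(n+1)+n(n+1)/2$. ∎

For part (ii) we prove a statement that we shall need again.

**Lemma 4.** *If $F\supset k$ is a differential field with $E\cap F=k$, then $\rho$ is not $r$-solvable over $F$ for any $r<d_n$.*

*Proof.* Enlarge each step of a tower $F=F_0\subset F_1\subset\cdots$ to a Picard–Vessiot extension. Its group is finite, or lies in the additive group, or lies in $GL_r$.

Suppose that $E\cap F_{i-1}=k$, so that $\operatorname{Gal}(EF_{i-1}/F_{i-1})=\mathcal G$. The field $EF_{i-1}\cap F_i$ is Picard–Vessiot over $F_{i-1}$. Its group is a quotient both of $\mathcal G$ and of $\operatorname{Gal}(F_i/F_{i-1})$.

If this group were non-trivial, $\operatorname{Gal}(F_i/F_{i-1})$ would map onto $SO(V)$. By Levi's theorem its Lie algebra would contain $\mathfrak{so}(2n+1)$, which forces $r\ge d_n$. So the group is trivial, and $E\cap F_i=k$.

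By induction no $F_i$ contains $\rho$, since $\rho\in E\setminus k$ by part (i). ∎

*Proof of (ii).* Lemma 4 with $F=k$ gives the lower bound.

For the upper bound, a cyclic vector turns the system into one equation of order $2n+1$. Then $\mathcal I$ follows by variation of constants, and $\rho$ follows from eq. (7.1).

For $n=1,2$, choose a basis of $H$ that is orthonormal for $\Omega$, over a finite extension of $\mathbb C(x)$. In this basis the matrix of the system lies in $\mathfrak{so}(2n+1)$. Its image in the spin representation defines a system of size $2^n$, whose tensor square contains the original system. So order $2^n$ suffices. ∎

In the formula of [9], the unitary kernel, the functions $\psi_i$ and the matrix $A$ are built from Bessel functions. For $N_f\ge2$, Theorem 3 shows that the remaining integrals in any formula of that type cannot all be evaluated by 2-solvable functions of a mass.

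## 8 The dependence on several masses

Keep $\zeta$ and $\nu$ fixed. Write $E_{\mathbf a}$, $V_{\mathbf a}$ and $\mathcal G_{\mathbf a}$ to show the dependence on the set $\mathbf a$ of the other squared masses.

**Proposition 3.** *For pairwise different finite sets $\mathbf a_1,\dots,\mathbf a_q$ of positive numbers, the compositum of the fields $E_{\mathbf a_i}$ has Galois group $\prod_i\mathcal G_{\mathbf a_i}$ over $k$. In particular, the corresponding densities are algebraically independent over $\mathbb C(x)$.*

*Proof.* First, $E_{\mathbf a_i}\cap E_{\mathbf a_j}=k$ for $i\ne j$. Otherwise this intersection corresponds to a proper normal subgroup in each of the two groups. It then contains both $k(V_{\mathbf a_i})$ and $k(V_{\mathbf a_j})$.

By symmetry, take $a\in\mathbf a_i\setminus\mathbf a_j$. Every continuation of an element of $E_{\mathbf a_j}$ is meromorphic at $x=a$. By Proposition 1, this fails for some element of $k(V_{\mathbf a_i})$, a contradiction.

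Let $\pi_i$ be the projection of the Galois group of the compositum onto $\mathcal G_{\mathbf a_i}$. We have shown that $\pi_i(\ker\pi_j)=\mathcal G_{\mathbf a_i}$ for $j\ne i$. The iterated commutator of the groups $\ker\pi_j$, $j\ne i$, lies in their intersection. Since $\mathcal G_{\mathbf a_i}$ equals its commutator subgroup, this intersection still maps onto it. So the group is the full product.

Each density is transcendental over $k$ by Theorem 3, which gives the last claim. ∎

**Theorem 4.** *Let $n\ge2$ and fix $\zeta>0$. Let $g_1,\dots,g_q$ be holomorphic functions of $(a_1,\dots,a_n)$ near a point with distinct positive coordinates. Suppose that each $g_i$ is independent of at least one of the variables.*

*Then for almost every real $(a_2,\dots,a_n)$ near that point, $\rho$ is not $r$-solvable, for any $r<d_n$, over the differential field generated by $x=a_1$ and the $g_i$. In particular, $\rho$ is not an algebraic function of $a_1,\dots,a_n,g_1,\dots,g_q$.*

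*Proof.* Let $F_{\mathbf a,m}$ be generated over $k$ by the derivatives $\partial_x^jg_i(x,\mathbf a)$ with $j\le m$. With transcendence degrees taken over $k$, let $X_m$ be the set of $\mathbf a$ for which

$$\operatorname{trdeg}(E_{\mathbf a}F_{\mathbf a,m})<\operatorname{trdeg}E_{\mathbf a}+\operatorname{trdeg}F_{\mathbf a,m}. \tag{8.1}$$

Since $\mathcal G$ is connected, every element of $E_{\mathbf a}\setminus k$ is transcendental over $k$. Hence $E_{\mathbf a}\cap F_{\mathbf a,m}=k$ whenever $\mathbf a\notin X_m$. By Lemma 4, it suffices to show that every $X_m$ has measure zero.

The set $X_m$ is Borel. Indeed, the fields in eq. (8.1) have finitely many generators that are holomorphic in $(x,\mathbf a)$. A polynomial relation of given degree among some of them is equivalent to the vanishing, for all $x$, of a Wronskian of monomials. This is a closed condition on $\mathbf a$.

Suppose that $X_m$ has positive measure. By continuity of translations in $L^1$, for every integer $L$ it contains a translate of the grid $\delta\{1,\dots,L\}^{n-1}$, for some small $\delta>0$. The grid points define different sets $\mathbf a$, because the coordinates vary in disjoint intervals.

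Let $F^*$ be the compositum of the $F_{\mathbf a,m}$ over the grid. A function $g_i$ that omits $a_1$ contributes only constants. One that omits another variable gives at most $L^{n-2}$ different functions of $x$. Therefore

$$\operatorname{trdeg}F^*\le q(m+1)L^{n-2}.$$

On the other hand, Proposition 3 and eq. (8.1) give

$$\sum_{\mathbf a}\operatorname{trdeg}E_{\mathbf a}\le\operatorname{trdeg}F^*+\sum_{\mathbf a}(\operatorname{trdeg}E_{\mathbf a}-1),$$

with sums over the grid. Thus $L^{n-1}\le q(m+1)L^{n-2}$, which is false for large $L$.

Finally, an algebraic equation for $\rho$ would remain non-trivial for almost every $\mathbf a$. It would make $\rho$ 1-solvable there, and $1<d_n$. ∎

The functions $g_i$ may depend on $\zeta$ in any way, and may themselves be multiple integrals. Theorem 4 therefore excludes every ratio of determinants or Pfaffians for $\rho$ whose analytic entries each involve fewer than $N_f$ masses.

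## 9 Conclusions

For distinct positive masses, the microscopic kernel of the Gaussian $\chi$SE is given by eq. (4.2), which contains only single integrals over finite intervals. Its $N_f+1$ corrections are as few as any unitary kernel allows. For $N_f\ge2$, the spectral density cannot be reduced to classical second-order special functions and quadratures in a mass, nor to an algebraic expression in functions of fewer masses.

This accounts for the pairwise degeneracy assumed in [6]: a formula with two-mass entries does not exist for three or more distinct masses. It also separates the two ensembles treated together in [9], since at $\beta=1$ such a formula exists for all masses.

We have not treated partially degenerate masses, and we have not extended Theorems 3 and 4 to the higher correlation functions.

## Appendix A. The group $G$

We prove Proposition 1. We already know that $G\subset O(V)$.

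**The finite singularities.** For $a\in\Sigma$ write $R=(t+a)R_a$. In this paragraph $\mathsf D$ is taken at $x=a$, and $H_a=\mathcal M/\mathsf D\mathcal M$. By eq. (6.2), the residue of $\nabla$ at $x=a$ is the map of $H_a$ induced by

$$\mathsf r_af=\frac{t+a}{R_a(-a)}\Big(R_af'+\tfrac12R_a'f\Big).$$

Direct calculation gives

$$\mathsf D\mathcal M\subset(t+a)\mathcal M,\qquad \mathsf r_a\big((t+a)f\big)=\frac{\mathsf Df}{R_a(-a)} .$$

So $\mathsf r_a$ annihilates the subspace $H_a^0=(t+a)\mathcal M/\mathsf D\mathcal M$, which has codimension two.

On $H_0/H_0^0$ the map $\mathsf r_0$ acts as $\theta$, with eigenvalues $\pm\nu$. All eigenvalues of $\mathsf r_0$ are thus integers, and the local monodromy $\mathsf T_0$ is unipotent.

For $a\ne0$ the polynomial $R_a$ is divisible by $t$, so $\mathsf r_a$ maps $H_a$ into $H_a^0$. Hence $\mathsf r_a^2=0$. Also $\mathsf r_a\ne0$, because $\mathsf r_a\phi_0$ has degree $2n-1$. The local monodromy $\mathsf T_a$ is therefore unipotent and non-trivial.

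Unipotent elements lie in the identity component $G^0$. An element of the fixed field of $G^0$ is thus algebraic and single-valued, hence rational. So $G$ is connected and $G\subset SO(V)$.

**The image of $\mathsf T_a-1$ for $a\ne0$.** Let $U$ solve $\theta^2U=(\nu^2-t)U$ near $-a$. Let $f[U]$ be obtained from $f$ by replacing $u,v$ with $U,\theta U$. Then

$$\ell_{a,U}(f)=\int_{-a}^{-x}\frac{f[U]\,dt}{\sqrt Q},$$

understood as half of a loop integral, is a solution holomorphic at $x=a$. Its value there is a non-zero constant times $f[U](-a)$. As $U$ varies, these values exhaust the functionals on $H_a$ that annihilate $H_a^0$.

Since the residue is nilpotent, there is a fundamental matrix of the form $Y_0(x)(x-a)^{\operatorname{Res}\mathsf L}$, with $Y_0$ holomorphic and $Y_0(a)=1$. It follows that holomorphic solutions are determined by their values at $a$. It also follows that every $(\mathsf T_a-1)\ell$ is holomorphic, with a value that factors through $\mathsf r_a$ and so annihilates $H_a^0$. Hence $(\mathsf T_a-1)\ell=\ell_{a,U}$ for some $U$.

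If $U\ne0$, some continuation of $\ell_{a,U}(u)$ grows faster than any power as $x\to+\infty$. To see this, move $-x$ from $-a$ to $-\infty$ along two simple paths that avoid the other zeros of $R$. The first runs through the upper half-plane. The second starts there, crosses the positive axis, and continues through the lower half-plane.

The two continuations of $U$ differ by a circuit of the origin. The decaying solution has a logarithm at the origin, so the circuit does not send it to a multiple of itself. Lemma 3 therefore applies to at least one of the paths.

**The point at infinity.** The map $f\mapsto Rf'+\frac12R'f$ raises the degree in $\mathcal M$ by $2n-1$. The linear functionals $\lambda$ on $\mathcal M$ that annihilate its image thus form a space of dimension $2n-1$. For each of them put

$$\hat\ell(f)=\lambda\big((t+x)^{-1/2}f\big)\in x^{-1/2}\,\mathbb C((1/x)),$$

where we expand in powers of $1/x$. With $g=(t+x)^{1/2}f$ we have $(t+x)^{-1/2}\mathsf Df=Rg'+\frac12R'g$. So $\hat\ell$ is a formal solution. For $f\in\mathcal M$ its leading term is $x^{-1/2}\lambda(f)$, so we obtain $2n-1$ independent formal solutions.

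We now use the formal theory [16]. The solution space splits as $\bigoplus_qV_q$ according to the exponential factors $e^{q(x)}$ at infinity. The group $G$ contains the exponential torus, which acts on $V_q$ by a character depending additively on $q$. It also contains the formal monodromy, which permutes the $V_q$.

By Lemma 3, the solution $f\mapsto\int_0^{-x}f\,dt/\sqrt Q$ does not have moderate growth. So some $q\ne0$ occurs. The invariant form pairs $V_q$ with $V_{-q}$, so $-q$ occurs as well. Counting dimensions,

$$V=\mathbb Ce_+\oplus V_0\oplus\mathbb Ce_- ,$$

where $e_\pm$ are isotropic and orthogonal to $V_0$, and $V_0$ consists of the formal solutions above.

The Lie algebra $\mathfrak g$ of $G$ therefore contains the element $h$ with $he_\pm=\pm e_\pm$ and $hV_0=0$. The formal monodromy is $-1$ on the odd-dimensional space $V_0$. Since it has determinant one, it exchanges the lines $\mathbb Ce_\pm$.

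**Irreducibility.** Suppose that $V$ has a non-zero proper $G$-stable subspace. This subspace is stable under $h$, and it contains both or neither of $e_\pm$. So either it or its orthogonal complement is a non-zero $G$-stable subspace $V'\subset V_0$.

The subspace $V'$ is the solution space of a system over $\mathbb C(x)$ which is regular singular at infinity, with monodromy $-1$ there. All continuations of its elements have moderate growth. By the growth of $\ell_{a,U}$, every $\mathsf T_a$ with $a\ne0$ acts trivially on $V'$. The product of all local monodromies is the identity, so $\mathsf T_0=-1$ on $V'$. This contradicts the unipotence of $\mathsf T_0$.

Hence $G$ acts irreducibly, and so does $\mathfrak g$, because $G$ is connected.

**The Lie algebra.** Identify $\mathfrak{so}(V)$ with $\bigwedge^2V$ and grade it by $\operatorname{ad}h$. Then

$$\mathfrak g=\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1,\qquad\mathfrak g_{\pm1}=e_\pm\wedge U_\pm,\qquad U_\pm\subset V_0 .$$

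The subalgebra $\mathfrak g_0\oplus\mathfrak g_1$ preserves $\mathbb Ce_+$. By irreducibility and the Poincaré–Birkhoff–Witt theorem, $V$ is generated from $e_+$ by $\mathfrak g_{-1}$ alone. Taking the part of weight zero gives $V_0=\mathfrak g_{-1}e_+=U_-$. In the same way $U_+=V_0$.

The brackets of $e_+\wedge V_0$ with $e_-\wedge V_0$, together with $h$, span $\mathbb Ch\oplus\bigwedge^2V_0$. Thus $\mathfrak g=\mathfrak{so}(V)$ and $G=SO(V)$. ∎
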